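# Global Balancing for Gaussian LoRA: Noncentral Priors, a Sharp Threshold, and Hardness Beyond It

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix balancing lowers the PAC-Bayes complexity of a low-rank adapter posterior without affecting its predictions. Mondal and Shihab (2026) found the optimal balancing matrix for a prior centered at the origin. They left global optimality open for other centers, such as an initialization or a checkpoint trained on an independent split. We extend their optimality theorem to such priors and locate the limit of the extension. The governing quantity is $\theta=\sigma^2/(4p^2)$, where $p$ is the prior width and $\sigma$ is a least singular value of the prior center. First, every stationary balancing matrix with KL below $\theta$ is a global minimizer. This holds for every adapter shape when a factor of the center has full rank, and it needs no Gaussian assumption on the posterior. The constant $1/4$ is optimal, and the origin-centered result is recovered with $\theta=\infty$. Second, for square adapters, a semidefinite program finds the optimum under a weaker condition that charges the mean displacement only in operator norm. Third, replacing $\theta$ by $(1+\varepsilon)\theta$ in that condition makes the problem strongly NP-hard. The hardness also applies to the KL between the laws of the adapter products.

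## 1 Introduction

A low-rank adapter (Hu et al., 2021) predicts through a product $BA$, while its PAC-Bayes certificate is usually charged for the two factors. Mapping each posterior draw to $(BR,R^{-1}A)$ therefore changes the KL and nothing else. We ask when the best gauge $R\in GL(r)$ can be recognized, when it can be computed, and where computation becomes hard.

Mondal and Shihab (2026, Theorem 6) solve this problem for an origin-centered isotropic prior. For a nonzero center, their Proposition 7 eliminates the orthogonal part of $R$ and shows that a minimizer exists. They list the absence of a global-optimality guarantee as a limitation. This is the case that their split-prior workflow requires.

Our contributions are as follows.

- **Global optimality from stationarity.** Below an explicit threshold with no dimension factors, every stationary gauge is optimal, and the optimum is unique up to rotations that fix the prior. The constant in the threshold cannot be raised (Section 3).
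- **Algorithms that need no initial guess.** A semidefinite program is exact below the threshold for square adapters. A continuation method handles all shapes when a factor of the center has full rank (Section 4).
- **Hardness immediately above the threshold.** Raising the threshold by any fixed factor makes the optimal KL NP-hard to approximate within polynomially many nats (Section 5).

## 2 The balancing objective and its certificate

Let $Q$ be a posterior on $(B,A)\in\mathbb R^{m\times r}\times\mathbb R^{r\times n}$ with a density, finite second moments, and finite entropy $h(Q)$. Every nonsingular Gaussian qualifies. The prior is $P_0=\mathcal N((B_0,A_0),p^2I)$. Write $Q_R$ for the law of $(BR,R^{-1}A)$, and set

$$K(R)=\mathrm{KL}(Q_R\|P_0),\qquad K_*=\min_{R\in GL(r)}K(R).$$

The PAC-Bayes-kl inequality (Maurer, 2004) is uniform over posteriors, and all $Q_R$ have the same risks. Hence $K_*$ may replace $\mathrm{KL}(Q\|P_0)$ in the certificate.

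Let $M_B,M_A$ be the factor means, let $S_B=\mathbb E[B^\top B]$ and $S_A=\mathbb E[AA^\top]$, and define

$$\Sigma_B=\frac{S_B-M_B^\top M_B}{mp^2}\succ0,\qquad \Sigma_A=\frac{S_A-M_AM_A^\top}{np^2}\succ0 .$$

Put $\psi(x)=x-1-\log x$ and $\Psi(G)=\operatorname{tr}\psi(G)\ge0$. Then

$$K(R)=\frac{\|M_BR-B_0\|_F^2+\|R^{-1}M_A-A_0\|_F^2}{2p^2}+\frac m2\Psi(R^\top\Sigma_BR)+\frac n2\Psi(R^{-1}\Sigma_AR^{-\top})+K_\circ, \tag{1}$$

where $K_\circ\ge0$ does not depend on $R$ (Appendix A.1). The $\Psi$ terms make the sublevel sets compact, so the minimum is attained.

We define the *spectral cost* $\kappa(R)$ by replacing both Frobenius norms in (1) with operator norms. It satisfies $K/r\le\kappa\le K$.

## 3 Which stationary gauges are optimal?

The answer depends on the size of the prior center in the directions it uses. Let $\mathcal V=\operatorname{range}(B_0^\top)+\operatorname{range}(A_0)\subseteq\mathbb R^r$, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. Define

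$$\sigma=\min\{\|A_0^\top v\|:v\in\mathcal V,\ \|v\|=1\},\qquad \theta=\frac{\sigma^2}{4p^2}.$$

If $A_0$ has rank $r$, then $\sigma$ is its least singular value. If the center is zero, then $\mathcal V=\{0\}$ and we set $\sigma=\theta=\infty$.

**Theorem 1 (Noncentral matrix-gauge optimum).** *Let $R_*$ be a stationary point of $K$. Suppose that either*

*(a) $n\ge m$ and $\kappa(R_*)<\theta$, or*

*(b) $A_0$ has rank $r$ and $K(R_*)<\theta$.*

*Then the global minimizers of $K$ are exactly the matrices $R_*O$ with $O$ orthogonal and equal to the identity on $\mathcal V$. In case (a), if the center is nonzero, every $R\in GL(r)$ satisfies*

$$K(R_*R)-K(R_*)\ge\bigl(\theta-\kappa(R_*)\bigr)\,\|(R^{-1}-I)\Pi\|_F^2. \tag{2}$$

Transposing the adapter exchanges $(B,m)$ with $(A^\top,n)$, so each of our results has a mirror version with $B_0$ in place of $A_0$. For a zero center, (a) or its mirror always applies. All stationary points are then optimal and share one matrix $RR^\top$. This is the optimality and uniqueness statement of Mondal and Shihab's Theorem 6, whose closed form solves the stationarity equation.

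The proof expands $K$ exactly around a stationary point. Stationarity gives two expressions for the Lagrange multiplier, one from each factor. We mix them with a weight that depends on the direction being tested. The weight can be chosen so that the entropy terms absorb all dependence on $m$ and $n$. Appendix A contains the details.

The theorem also justifies local search. Suppose $n\ge m$ or $A_0$ has rank $r$, and suppose the unbalanced KL satisfies $K(I)<\theta$. By compactness, every sequence with $K(R_j)\le K(I)$ and $\nabla K(R_j)\to0$ has $K(R_j)\to K_*$.

For scale, the principal split-prior scenarios of Mondal and Shihab assume $p=0.02$ and at most 1125 nats over 24 adapters, or about 47 nats per adapter. There $\theta=625\sigma^2$, which exceeds 47 once $\sigma\ge0.28$. This comparison uses their assumed inputs and is not a measurement.

**Proposition 2 (Optimality of the constant).** *For every $m,n\ge1$ and $\varepsilon>0$, there is a Gaussian instance with $r=1$ and $A_0\ne0$ that has a nonglobal local minimizer $R$ with $\kappa(R)=K(R)<(1+\varepsilon)\theta$.*

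Appendix A.6 gives the example.

### 3.1 Initialization-centered priors

Standard LoRA initialization has $B_0=0$. For such a center, no threshold is needed when $n\ge m$.

**Proposition 3 (One nonzero prior factor).** *Suppose $B_0=0$ and $n\ge m$, and put $L_A=M_AA_0^\top$. The minimum of $K(\Gamma^{1/2}O)$ over orthogonal $O$ is strictly convex as a function of $\Gamma^{-1}$. It is minimized at the unique positive-definite solution of*

$$\Gamma S_B\Gamma+p^2(n-m)\Gamma+\Gamma^{1/2}\bigl(\Gamma^{-1/2}L_AL_A^\top\Gamma^{-1/2}\bigr)^{1/2}\Gamma^{1/2}=S_A. \tag{3}$$

At $A_0=0$ the third term vanishes, and (3) is the matrix equation of the centered theorem. The proof is in Appendix A.7.

## 4 Computing the optimum below the threshold

For square adapters, $K$ is quadratic in the stacked matrix $Z=\binom{X}{Y}$, where $X=R$ and $Y=R^{-\top}$. The only constraint is $XY^\top=I$. Relaxing $ZZ^\top$ to a symmetric matrix $G$ with $r\times r$ blocks gives

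$$\min_{G\succeq ZZ^\top,\ G_{12}=I}\ \langle S_B,G_{11}\rangle+\langle S_A,G_{22}\rangle-2\langle M_B^\top B_0,X\rangle-2\langle M_AA_0^\top,Y\rangle. \tag{4}$$

By a Schur complement, this is a semidefinite program of order $3r$.

**Theorem 4 (Exact semidefinite envelope).** *Suppose $m=n$ and some stationary point $R_*$ has $\kappa(R_*)<\theta$. This holds in particular if $K_*<\theta$. If $v_{\rm SDP}$ is the value of (4), then*

$$K_*=mr\log(2\pi p^2)-h(Q)+\frac{\|B_0\|_F^2+\|A_0\|_F^2+v_{\rm SDP}}{2p^2},$$

*and every solution of (4) has $G_{11}=R_*R_*^\top$. For a Gaussian instance with rational data, $K_*$ is computable to accuracy $\delta$ in time polynomial in the input length and $\log(1/\delta)$.*

An optimal gauge is $\Gamma^{1/2}O$, where $\Gamma=G_{11}$ and $O$ is an orthogonal polar factor of $\Gamma^{1/2}M_B^\top B_0+\Gamma^{-1/2}M_AA_0^\top$ (Mondal and Shihab, 2026, Proposition 7).

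Rectangular adapters add a log-determinant to the objective. For these we first fit $M_A^\top Y$ to $A_0^\top$ by least squares, and then introduce the remaining terms of (1) gradually.

**Theorem 5 (Continuation for every shape).** *Suppose $A_0$ has rank $r$ and $K_*<\theta$. Let $L\ge2$ be a given upper bound on $m$, $n$, $1/(\theta-K_*)$, and the operator norms of $M_B/p$, $M_A/p$, $B_0/p$, $A_0/p$, $\Sigma_B^{\pm1}$, and $\Sigma_A^{\pm1}$. For $0<\delta<1/4$, one least-squares solve and $L^{O(1)}+O(\log\log(1/\delta))$ Newton steps produce a gauge $R$ with $K(R)\le K_*+\delta$.*

Appendix B proves both theorems.

## 5 Hardness beyond the threshold

One might hope to avoid the nonconvex problem by choosing a different gauge for each draw. By data processing, every posterior with the same law of $BA$ has KL at least

$$K_{\rm prod}=\mathrm{KL}\bigl(\operatorname{Law}_Q(BA)\,\big\|\,\operatorname{Law}_{P_0}(BA)\bigr)\le K_*.$$

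The next result covers the whole interval between these two quantities.

**Theorem 6 (Sharp computational threshold).** *Fix $\varepsilon>0$ and an integer $k\ge1$. Given a rational instance with $m=n=r^k$ and $Q=\mathcal N((M_B,M_A),p^2I)$, it is NP-hard to output a number in*

$$[K_{\rm prod}-r^k,\ K_*+r^k].$$

*This remains true when all numerators and denominators are polynomially bounded in $r$, $A_0$ has rank $r$, and every global minimizer satisfies $\kappa<(1+\varepsilon)\theta$.*

Unless $\mathrm P=\mathrm{NP}$, the threshold in Theorem 4 is therefore optimal among all polynomial-time algorithms. Likewise, no efficient procedure can always return an upper bound on $K_{\rm prod}$ that is as good as optimal matrix balancing.

The reduction is from Max-Cut. Just above the threshold, each coordinate has two equally good scalings, $x_0$ and $1/x_0$. A small off-diagonal change in the prior center then rewards adjacent vertices for choosing different scalings. Appendix C gives the construction and the error bounds.

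## 6 Related work

The closest work is Mondal and Shihab (2026), from which we take the objective and the polar step. Rouchouse et al. (2025) minimize KL globally over diagonal ReLU rescalings under centered Gaussian priors. They also explain why the KL after quotienting is difficult to evaluate. Aladrah and Anselmi (2026) and Honavar et al. (2026) identify the amount removed by quotienting as a conditional KL. Theorem 6 shows that evaluating the remainder is NP-hard for a single Gaussian adapter.

The displacement term in (1) is the alignment distance used in low-rank estimation. Ma, Li, and Chi (2021, Lemmas 1 and 2) prove that an optimal alignment exists near a balanced target, with tolerance $\sigma/80$. They also derive its first-order condition, which is our stationarity condition without the covariance terms. Tong, Ma, and Chi (2021) prove existence for a weighted variant. Theorem 1 makes the first-order condition sufficient, with the optimal constant and with the entropy terms included.

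Certifying a quadratic program by a positive-semidefinite Lagrangian Hessian is classical. Cifuentes et al. (2022) use such certificates to prove that semidefinite relaxations are exact near smooth points of quadratic varieties. Theorem 4 uses the same type of certificate, and its new content is the sharp range of exactness. Newton continuation is also standard (Allgower and Georg, 1990).

Our reduction follows a known pattern, in which a dominant term forces signs and a small term scores them. Shu (2026) uses this pattern for the unbalanced Procrustes problem. The preprint arXiv:2612.46844 uses it for orthogonal trace optimization and also encodes the cut in skew-symmetric matrices. Both concern orthogonality constraints, whereas our constraint is $XY^\top=I$.

## 7 Limitations

We obtain no closed form for a general noncentral optimizer. Theorem 1 does not cover a rank-deficient $A_0$ when $n<m$, except through its mirror version. The matching algorithmic and hardness thresholds concern square adapters and the spectral cost $\kappa$. We do not claim hardness under the stronger promise $K_*<(1+\varepsilon)\theta$. The hard instances have growing rank and small $p$. The step count in Theorem 5 depends polynomially on numerical magnitudes and assumes exact arithmetic. We report no experiments.

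## 8 Discussion and Conclusion

Global matrix balancing does not require an origin-centered prior. The threshold $\theta$ depends only on the prior, so it is available before the certification sample is seen. Under the shape or rank condition of Theorem 1, a stationary gauge with KL below $\theta$ cannot be improved by further search over $GL(r)$. Just above $\theta$, false local minima appear, and under the spectral promise the problem becomes NP-hard. How often trained adapters lie below the threshold is an empirical question.

## A Stationary-gauge proofs

### A.1 Decomposition and normalization

Let $Q'$ be the Gaussian with the same mean as $Q$ in which the rows of $B$ and columns of $A$ are independent, with covariances $p^2\Sigma_B$ and $p^2\Sigma_A$. The expectation of $\log(dQ'_R/dP_0)$ involves only moments that $Q_R$ and $Q'_R$ share. Hence

$$K(R)=\mathrm{KL}(Q_R\|Q'_R)+\mathrm{KL}(Q'_R\|P_0).$$

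The first term equals $K_\circ:=\mathrm{KL}(Q\|Q')$. The Gaussian KL formula for the second term gives (1).

Except in A.6, A.7, and Appendix C, we divide all factors by $p$, so that $p=1$. We write $X=R$ and $Y=R^{-\top}$ and study

$$\Phi(R)=\|M_BX-B_0\|_F^2+\|M_A^\top Y-A_0^\top\|_F^2+\mu\Psi(X^\top\Sigma_BX)+\nu\Psi(Y^\top\Sigma_AY)+\phi_\circ, \tag{5}$$

with real parameters $\mu,\nu,\phi_\circ\ge0$. The function $2K$ is the case $\mu=m$, $\nu=n$, $\phi_\circ=2K_\circ$.

The map $R\mapsto\Phi(R_*R)$ again has the form (5), with the same center. We may therefore assume that the stationary point under study is $I$. Put $\delta_B=M_B-B_0$, $\delta_A=(M_A-A_0)^\top$, and

$$\gamma=\tfrac12\sigma^2-\|\delta_B\|_{\rm op}^2-\|\delta_A\|_{\rm op}^2-\mu\Psi(\Sigma_B)-\nu\Psi(\Sigma_A)-\phi_\circ.$$

Then $\gamma\ge\sigma^2/2-\Phi(I)$. When $\Phi=2K$, we have $\gamma=2(\theta-\kappa(I))$. We use the convention $\infty\cdot0=0$.

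### A.2 Exact expansion at a stationary point

Expanding traces and determinants gives

$$\Psi(X^\top\Sigma X)=\Psi(\Sigma)+\Psi(XX^\top)+\langle\Sigma-I,XX^\top-I\rangle.$$

Apply this to both covariance terms of (5), and set $E=X-I$ and $F=Y-I$. The terms $\Psi(XX^\top)$ and $\Psi(YY^\top)$ vanish to second order at $I$. The remaining terms are quadratic in $(E,F)$, with linear part $2\langle\Lambda_B,E\rangle+2\langle\Lambda_A,F^\top\rangle$, where

$$\Lambda_B=M_B^\top\delta_B+\mu(\Sigma_B-I),\qquad \Lambda_A=\delta_A^\top M_A^\top+\nu(\Sigma_A-I).$$

The constraint $XY^\top=I$ reads $E+F^\top=-EF^\top$. Thus stationarity at $I$ means $\Lambda_B=\Lambda_A=:\Lambda$, and the linear part then equals $-2\langle\Lambda,EF^\top\rangle$.

Define the quadratic form

$$H(u,v)=\|M_Bu\|^2+\|M_A^\top v\|^2+\mu\,u^\top(\Sigma_B-I)u+\nu\,v^\top(\Sigma_A-I)v-2u^\top\Lambda v.$$

For every orthonormal basis $(w_i)$ of $\mathbb R^r$, we obtain

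$$\Phi(R)-\Phi(I)=\sum_iH(Ew_i,Fw_i)+\mu\Psi(XX^\top)+\nu\Psi(YY^\top). \tag{6}$$

By the two expressions for $\Lambda$, the symmetric matrix of $H$ acts as

$$(z,z)\longmapsto(M_B^\top B_0z,\ M_AA_0^\top z). \tag{7}$$

In particular, $H(u-z,v-z)=H(u,v)$ for $z\perp\mathcal V$. We also record

$$H(u,0)+\mu\|u\|^2=\|M_Bu\|^2+\mu\,u^\top\Sigma_Bu. \tag{8}$$

### A.3 Lower bounds on the quadratic form

**Lemma 7 (Mixing the two multipliers).** *Let $v\in\mathcal V$ be a unit vector and let $u\in\mathbb R^r$. Write $a=\|u\|^2$ and $c=u^\top v$. Call $\beta\in[0,1]$ admissible if $\beta^2a\le\beta c$, and define*

$$\begin{aligned}t_B&=a-2(1-\beta)c,& d_B&=1+t_B-(1-\beta)^2(a-c^2),\\ t_A&=1-2\beta c,& d_A&=1+t_A-\beta^2(a-c^2).\end{aligned}$$

*If $\beta$ is admissible and $d_B,d_A>0$, then*

$$H(u,v)\ge\gamma+\mu(\log d_B-t_B)+\nu(\log d_A-t_A).$$

*Proof.* Substitute $\Lambda=(1-\beta)\Lambda_B+\beta\Lambda_A$. This splits $H$ into two mean terms and two covariance terms.

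Completing the square in the first mean term gives

$$\|M_Bu\|^2-2(1-\beta)\langle M_Bu,\delta_Bv\rangle\ge-\|\delta_B\|_{\rm op}^2.$$

For the second, use $\|x+y\|^2\ge\frac12\|x\|^2-\|y\|^2$:

$$\begin{aligned}\|M_A^\top v\|^2-2\beta\langle M_A^\top v,\delta_Au\rangle&=\|A_0^\top v+\delta_A(v-\beta u)\|^2-\beta^2\|\delta_Au\|^2\\&\ge\tfrac12\sigma^2-(1-2\beta c+2\beta^2a)\|\delta_A\|_{\rm op}^2\\&\ge\tfrac12\sigma^2-\|\delta_A\|_{\rm op}^2.\end{aligned}$$

For the covariance terms, take vectors $x,y$ and put $N=(xy^\top+yx^\top)/2$ and $t=x^\top y$. Then

$$d:=\det(I+N)=1+t-\tfrac14(\|x\|^2\|y\|^2-t^2).$$

The matrix $N$ has at most one negative eigenvalue, so $d>0$ implies $I+N\succ0$. In that case, expanding $\Psi((I+N)^{1/2}\Sigma(I+N)^{1/2})\ge0$ gives

$$x^\top(\Sigma-I)y\ge\log d-t-\Psi(\Sigma).$$

Apply this to $(x,y,\Sigma)=(u,\,u-2(1-\beta)v,\,\Sigma_B)$ and to $(v,\,v-2\beta u,\,\Sigma_A)$. The corresponding pairs $(t,d)$ are $(t_B,d_B)$ and $(t_A,d_A)$. Multiply by $\mu$ and $\nu$ respectively, and add the two mean bounds. $\square$

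**Lemma 8 (Choice of the weight).** *Let $u\in\mathbb R^r$ and $v\in\mathcal V$. Let $\varrho$ be the distance from $v$ to the segment $[0,u]$.*

*(i) If $\nu\ge\mu$, then $H(u,v)+\mu\|u-v\|^2+\frac25(\nu-\mu)\varrho^2\ge\gamma\|v\|^2$.*

*(ii) If $\|u\|=\|v\|$, then $H(u,v)+\frac{\mu+\nu}2\|u-v\|^2\ge\gamma\|v\|^2$.*

*Proof.* For $v=0$, part (i) follows from (8) and part (ii) is trivial. By homogeneity, assume $\|v\|=1$. Concavity and $\log2>2/3$ give

$$\log(1+x)\ge\tfrac23x\qquad(0\le x\le1). \tag{9}$$

*Part (i).* We have $t_B+t_A=\|u-v\|^2$. By Lemma 7, it suffices to find an admissible $\beta$ with

$$d_B\ge1,\qquad d_A\ge1,\qquad t_A-\log d_A\le\tfrac25\varrho^2.$$

Let $\beta_1=0$ if $c\le0$, and $\beta_1=\min\{1,c/a\}$ otherwise. Then $\beta_1u$ is the point of $[0,u]$ nearest to $v$, and every $\beta\in[0,\beta_1]$ is admissible. For such $\beta$, put $z=\beta c\ge0$ and $\omega=\beta^2(a-c^2)$. Then

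$$t_A=1-2z,\qquad d_A=2-2z-\omega,\qquad 0\le\omega\le z-z^2.$$

First suppose $d_A\ge1$ at $\beta_1$, and take $\beta=\beta_1$. In the three cases $\beta=0$, $1$, and $c/a$, the value of $d_B$ is $(1-c)^2$, $1+a$, and $1+\beta c+(1-\beta)^2c^2$ respectively. Each is at least one. Also $\varrho^2=(1-z)^2+\omega$, and (9) gives $t_A-\log d_A\le(1-2z+2\omega)/3$. The required bound follows from

$$\tfrac25\varrho^2-\tfrac13(1-2z+2\omega)=\frac{1-2z+6z^2-4\omega}{15}\ge\frac{1-6z+10z^2}{15}>0.$$

Now suppose $d_A<1$ at $\beta_1$. Since $d_A=2$ at $\beta=0$, we can choose $\beta\in(0,\beta_1)$ with $d_A=1$. The inequality

$$d_B+d_A\ge2+(a-2c+1)-(a-c^2)=2+(1-c)^2$$

gives $d_B\ge1$. Here $\omega=1-2z$, so $\beta^2a=z^2+\omega=(1-z)^2$. Together with $\beta^2a\le z\le1/2$, this gives $\beta^2a\le2/5$. Therefore

$$t_A-\log d_A=\omega=\beta^2a\,(1-c^2/a)\le\tfrac25\varrho^2,$$

because $1-c^2/a$ is the squared distance from $v$ to the line $\mathbb Ru$.

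*Part (ii).* Now $a=1$ and $\|u-v\|^2/2=1-c$. Take $\beta=\max\{c,0\}/2$, which is admissible. It suffices to show $d_j>0$ and $\log d_j\ge t_j-(1-c)$ for $j=A,B$.

If $c\le0$, then $d_B=(1-c)^2$ and $d_A=2$. The two inequalities read $2\log(1-c)\ge-c$ and $\log2\ge c$. The first follows from (9), and the second is clear.

If $c>0$, put $x=c(1-c)\ge0$. Then $t_B-(1-c)=-x$ and $t_A-(1-c)=x$. Expansion gives

$$d_B=1-x+\tfrac12x^2+\tfrac14c^2(1-c^2)\ge e^{-x}.$$

Also $d_A=1+(1-c^2)(1-c^2/4)$, so (9) gives $\log d_A\ge(1-c^2)/2\ge x$. $\square$

### A.4 Proof of Theorem 1(a)

Take $\Phi=2K$ and $R_*=I$, so that $\gamma>0$. Write a singular value decomposition $X=\sum_ix_i\ell_iw_i^\top$. Then $Y=\sum_iy_i\ell_iw_i^\top$ with $y_i=1/x_i$. Define

$$v_i=\Pi Fw_i=\Pi(y_i\ell_i-w_i),\qquad u_i=v_i+(x_i-y_i)\ell_i.$$

The pair $(u_i,v_i)$ is obtained from $(Ew_i,Fw_i)$ by subtracting $(I-\Pi)Fw_i$ from both entries. This leaves $H$ unchanged. Since $\psi(x_i^2)+\psi(y_i^2)=(x_i-y_i)^2$, equation (6) becomes

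$$\Phi(R)-\Phi(I)=\sum_i\Bigl[H(u_i,v_i)+m\|u_i-v_i\|^2+(n-m)\psi(y_i^2)\Bigr]. \tag{10}$$

Fix $i$, drop the index, and put $g=y^2$. We claim that $\frac25\varrho^2\le\psi(g)$, with $\varrho$ as in Lemma 8. The endpoint $u$ of the segment gives $\varrho^2\le(x-y)^2=(1-g)^2/g$.

If $g\ge1$, then $\psi(g)\ge(g-1)^2/(2g)$, as one checks by differentiating. This proves the claim in that range.

If $g<1$, put $s=1-g$. The logarithmic series gives $\psi(g)\ge s^2q$, where $q=\frac12+\frac s3+\frac{s^2}4$. There are two cases.

- If $s\le2/5$, then $gq=\frac12-\frac s6-\frac{s^2}{12}-\frac{s^3}4\ge0.404$. Hence $\frac25\varrho^2\le\frac{2s^2}{5g}\le s^2q$.
- If $s>2/5$, use the point $gu$ of the segment. We have
$$v-gu=s(v-y\ell)=-s\bigl(y(I-\Pi)\ell+\Pi w\bigr).$$
The last two vectors are orthogonal, so $\frac25\varrho^2\le\frac25s^2(1+g)\le0.64s^2$. In this range $q>0.67$.

This proves the claim. By Lemma 8(i), the $i$th summand of (10) is at least $\gamma\|v_i\|^2$. Since $\sum_i\|v_i\|^2=\|(R^{-1}-I)\Pi\|_F^2$, we obtain global optimality and (2).

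If $R$ is also optimal, then every summand vanishes and every $v_i$ is zero. Equation (8) then forces $u_i=0$, so $x_i=1$. Thus $R$ is orthogonal and $R^{-1}\Pi=\Pi$. Conversely, such an $R$ fixes the center and leaves every term of (1) unchanged. $\square$

### A.5 Proof of Theorem 1(b)

Here $\mathcal V=\mathbb R^r$. We first bound the Hessian of any objective (5) that is stationary at $I$. Given $W\in\mathbb R^{r\times r}$, let $(w_i)$ be an orthonormal eigenbasis of $W+W^\top$. Put $u_i=Ww_i$ and $v_i=-W^\top w_i$. Then

$$\|u_i\|^2-\|v_i\|^2=\langle(W+W^\top)w_i,(W-W^\top)w_i\rangle=0.$$

For $R=e^{sW}$, both $\Psi$ terms in (6) equal $\frac{s^2}2\|W+W^\top\|_F^2+O(s^3)$. Lemma 8(ii) therefore gives

$$\frac12\frac{d^2}{ds^2}\Phi(e^{sW})\Big|_{s=0}=\sum_i\Bigl[H(u_i,v_i)+\frac{\mu+\nu}2\|u_i-v_i\|^2\Bigr]\ge\gamma\|W\|_F^2. \tag{11}$$

So every stationary point with value below $\sigma^2/2$ has a positive-definite Hessian.

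Now use $Y$ as the variable, and set

$$\Phi_0(Y)=\|M_A^\top Y-A_0^\top\|_F^2,\qquad \Phi_t=\Phi_0+t(2K-\Phi_0),\qquad 0\le t\le1.$$

Each $\Phi_t$ has the form (5), with $(M_B,B_0)$ multiplied by $\sqrt t$ and $(\mu,\nu,\phi_\circ)$ multiplied by $t$. The value of $\sigma$ is unchanged.

Fix $\gamma_0>0$. Let $\mathcal Z$ be the set of pairs $(t,Y)$ such that $Y$ is stationary for $\Phi_t$ and $\Phi_t(Y)\le\sigma^2/2-\gamma_0$. Suppose $\mathcal Z$ is nonempty. Each such $Y$ lies in

$$\Omega=\{Y\in\mathbb R^{r\times r}:\|M_A^\top Y-A_0^\top\|_F\le3\sigma/4\}.$$

On $\Omega$, the least singular value of $M_A^\top Y$ is at least $\sigma/4$. Hence $M_A^\top$ is injective and $\Omega$ is a compact subset of $GL(r)$. It follows that $\mathcal Z$ is compact.

By (11) and the implicit function theorem, each point of $\mathcal Z$ lies on a locally unique smooth branch $Y(t)$ of stationary points. Along this branch,

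$$\frac d{dt}\Phi_t(Y(t))=(2K-\Phi_0)(Y(t))\ge0.$$

Thus the branch remains in $\mathcal Z$ as $t$ decreases. If it is defined on $(t_0,1]$, it has an accumulation point in $\mathcal Z$ at $t_0$, and the local branch through that point extends it. Every branch starting in $\mathcal Z$ at $t=1$ therefore reaches $t=0$.

The strictly convex quadratic $\Phi_0$ has only one stationary point, so any two such branches agree at $t=0$. The set where they agree is open and closed, so they coincide on $[0,1]$. Since $\gamma_0$ was arbitrary, $K$ has at most one stationary point with value below $\theta$. Both $R_*$ and every global minimizer are such points. $\square$

### A.6 Proof of Proposition 2

Choose $x_0>1$ so that $t=x_0+1/x_0$ satisfies $t^2-2<(1+\varepsilon)t^2/2$. Take

$$Q=\mathcal N((e_1,e_1^\top),p^2I),\qquad B_0=(t-p)e_1,\qquad A_0=te_1^\top.$$

Then $2p^2\theta=t^2/2$, and $\kappa=K$ because $r=1$. Equation (1) gives

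$$2p^2K(x)=(x+x^{-1}-t)^2+t^2-2+2p(x-t)+p^2\bigl[1+m\psi(x^2)+n\psi(x^{-2})\bigr].$$

At $p=0$, the right side has nondegenerate minima at $x_0$ and $1/x_0$, both with value $t^2-2$. They persist for small $p>0$. The value near $x_0$ exceeds the other by $2p(x_0-1/x_0)+O(p^2)>0$, and it stays below $(1+\varepsilon)t^2/2$. $\square$

### A.7 Proof of Proposition 3

Put $\Theta=\Gamma^{-1}$. The orthogonal factor enters $2p^2K$ only through $-2\langle O,\Theta^{1/2}L_A\rangle$, whose minimum is $-2\operatorname{tr}(L_A^\top\Theta L_A)^{1/2}$. Up to a constant, $2p^2$ times the reduced objective is

$$\operatorname{tr}(S_B\Theta^{-1})+\operatorname{tr}(S_A\Theta)-2\operatorname{tr}(L_A^\top\Theta L_A)^{1/2}-p^2(n-m)\log\det\Theta.$$

The first term is strictly convex. The others are convex, because $\operatorname{tr}(\cdot)^{1/2}$ and $\log\det$ are concave. A minimizer exists by Section 2, so it is the unique zero of the gradient.

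The third term depends on $L_A$ only through $L_AL_A^\top$. To differentiate it, we may therefore assume that $L_A$ has full column rank, or omit the term if $L_A=0$. The gradient of $2\operatorname{tr}(L_A^\top\Theta L_A)^{1/2}$ is $L_A(L_A^\top\Theta L_A)^{-1/2}L_A^\top$. Apply the identity $N(N^\top N)^{-1/2}N^\top=(NN^\top)^{1/2}$ with $N=\Theta^{1/2}L_A$. Setting the full gradient to zero then gives (3). $\square$

## B Algorithm proofs

### B.1 Proof of Theorem 4

Let $D=\operatorname{diag}(R_*,R_*^{-\top})$. The map $(Z,G)\mapsto(DZ,DGD^\top)$ preserves the constraints of (4) and identifies the program for $Q_{R_*}$ with the program for $Q$. We may thus assume $R_*=I$.

Let $\mathsf M$ be the matrix of the form $H(u,v)+m\|u-v\|^2$. Subtracting $(I-\Pi)v$ from both arguments leaves this form unchanged. Lemma 8(i) and (8) then show that $\mathsf M\succeq0$ and that every kernel vector has the form $(z,z)$.

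The diagonal blocks of $\mathsf M$ are $S_B$ and $S_A$. With $Z_*=\binom II$, equation (7) gives $\mathsf MZ_*=\binom{M_B^\top B_0}{M_AA_0^\top}$. Since $G_{12}=I$, the objective in (4) equals a constant plus

$$\langle\mathsf M,G-ZZ^\top\rangle+\langle Z-Z_*,\mathsf M(Z-Z_*)\rangle.$$

Both terms are nonnegative, and both vanish at $(Z_*,Z_*Z_*^\top)$. Evaluating $K(I)$ as cross-entropy minus entropy gives the stated formula.

At any solution, the columns of $Z-Z_*$ and of $G-ZZ^\top$ lie in $\ker\mathsf M$. Every column of $G$ therefore has the form $(z,z)$, so $G_{11}=G_{21}=I$. Undoing the change of variables gives $G_{11}=R_*R_*^\top$.

Finally, the point $Z=0$, $G_{11}=G_{22}=2I$ is strictly feasible. Since $S_B,S_A\succ0$ and $\|Z\|_F^2\le\operatorname{tr}G$, all solutions lie in a ball whose radius has polynomial bit length. The ellipsoid method (Grötschel et al., 1988) gives the stated running time. The Gaussian entropy can be evaluated within the same bound. $\square$

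### B.2 Proof of Theorem 5

Take $\gamma_0=2(\theta-K_*)\ge2/L$ in A.5. Let $Y(t)$ be the branch joining the least-squares solution $Y(0)$ to the optimum $Y(1)$. Note that $2/\sqrt L\le\sigma\le L$.

We first bound $Y$ and $Y^{-1}$ on $\Omega$. There $\|M_A^\top Y\|_{\rm op}\le2L$ and $\|(M_A^\top Y)^+\|_{\rm op}\le4/\sigma$, where $+$ denotes the pseudoinverse. From $\Psi(Y(1)^\top\Sigma_AY(1))\le\sigma^2/2$ and $\psi(x)\ge x/2-1$, we get $\|Y(1)\|_{\rm op}^2\le L(\sigma^2+2)$. The identities

$$Y^{-1}=(M_A^\top Y)^+M_A^\top,\qquad Y=Y(1)\,(M_A^\top Y(1))^+M_A^\top Y$$

then bound both norms by $L^{O(1)}$ throughout $\Omega$.

Consequently, there is a number $\Xi=L^{O(1)}\ge1$ with the following properties.

1. On $\Omega$, the derivatives of orders one to three of $\Phi_t$ and $\Phi_1-\Phi_0$ have norm at most $\Xi$. Indeed, they are fixed polynomial expressions in the data, $Y$, and $Y^{-1}$.
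2. The Frobenius ball of radius $1/\Xi$ around $Y(t)$ lies in $\Omega$, because $\Phi_0(Y(t))^{1/2}\le\sigma/\sqrt2<3\sigma/4$.
3. We have $\nabla^2\Phi_t(Y(t))\succeq2\gamma_0\|Y(t)\|_{\rm op}^{-2}I\succeq\Xi^{-1}I$. This is (11) for the tangent vector $-Y(t)W^\top$.

Implicit differentiation gives $\|Y'(t)\|_F\le\Xi^2$. At distance $e\le1/(2\Xi^2)$ from $Y(t)$, the Hessian is at least $(2\Xi)^{-1}I$. By Taylor's theorem, one Newton step for $\Phi_t$ from such a point leaves error at most $\Xi^2e^2\le e/2$.

Divide $[0,1]$ into $\lceil4\Xi^4\rceil$ equal intervals, and take one Newton step at each successive endpoint. The target moves by at most $1/(4\Xi^2)$ per interval. By induction, the error after each step is at most $1/(4\Xi^2)$. At $t=1$, a further $j$ steps reduce it to at most $\Xi^{-2}2^{-2^j}$. By the first property, the error in $K$ is then at most $2^{-2^j}$. $\square$

## C Proof of Theorem 6

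### C.1 Construction

We reduce from Max-Cut on simple unweighted graphs, which is NP-hard (Garey et al., 1976). Let the graph have $r$ vertices. By adding isolated vertices, we may assume that $r$ is large. For $\xi\in\{\pm1\}^r$, write $D_\xi=\operatorname{diag}(\xi)$ and let $\operatorname{cut}(\xi)$ be the size of the corresponding cut.

Let $J$ be the skew-symmetric matrix with $J_{ij}=1=-J_{ji}$ for each edge $i<j$, and zeros elsewhere. Writing $[V,J]=VJ-JV$, we have

$$\|J\|_F\le r,\qquad \|[D_\xi,J]\|_F^2=8\operatorname{cut}(\xi).$$

Fix a rational $x_0>1$ with $x_0^2<1+\varepsilon$. Put $t=x_0+1/x_0$ and $b=x_0-1/x_0$. Implicit constants below depend only on $x_0$ and $k$. Set

$$T=\operatorname{diag}(t+ir^{-5})_{i=1}^r,\qquad W=[T,J],\qquad \eta=r^{-11},\qquad p=r^{-52-k},\qquad s=1+mp^2.$$

Let $\iota\in\mathbb R^{m\times r}$ be the identity padded with zero rows. The instance is

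$$M_B=M_A^\top=\iota,\qquad B_0=s\iota(T+\eta W),\qquad A_0^\top=s\iota(T-\eta W).$$

All numerators and denominators are polynomially bounded in $r$. Also $A_0$ has rank $r$, and $\sigma=t+o(1)>2$.

For $X=R$ and $Y=R^{-\top}$, put $U=X+Y$, $V=X-Y$, and $E=U-T$. Since $\langle X,Y\rangle=r$, equation (1) gives

$$2p^2K(R)=\underbrace{\|X-s(T+\eta W)\|_F^2+\|Y-s(T-\eta W)\|_F^2}_{=:\mathcal D(R)}+mp^2\|V\|_F^2=c_0+s\,g(R). \tag{12}$$

Here $g(R)=\|E\|_F^2-2\eta\langle W,V\rangle$, and $c_0$ is a rational constant computable in polynomial time.

### C.2 The optimum encodes the maximum cut

A singular value decomposition $X=\sum_ix_i\ell_iw_i^\top$ gives

$$U=\sum_i(x_i+x_i^{-1})\ell_iw_i^\top,\qquad V=\sum_i(x_i-x_i^{-1})\ell_iw_i^\top. \tag{13}$$

Thus $\|V\|_F\le\|U\|_F$, and both $U^\top V$ and $VU^\top$ are symmetric. Since $J$ is skew-symmetric, $\langle[U,J],V\rangle=0$. It follows that $\langle W,V\rangle=-\langle[E,J],V\rangle=\langle E,[V,J]\rangle$. We obtain the exact identity

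$$g(R)=\bigl\|E-\eta[V,J]\bigr\|_F^2-\eta^2\bigl\|[V,J]\bigr\|_F^2. \tag{14}$$

Conversely, (13) shows that every matrix $U$ with singular values above two is attained by some $R$, with any prescribed signs of the numbers $x_i-x_i^{-1}$.

*Gauges with small $E$ are close to cuts.* Suppose $\|E\|_F\le r^{-9}$, and order the values $\tau_i=x_i+x_i^{-1}$ increasingly. Weyl's inequality gives $|\tau_i-T_{ii}|\le r^{-9}$. Hence $(\ell_i,w_i)$ is an approximate eigenvector of $\left(\begin{smallmatrix}0&T\\T&0\end{smallmatrix}\right)$ for the eigenvalue $T_{ii}$, with residual $O(r^{-9})$. The eigenvalues of this matrix are simple and at least $r^{-5}$ apart. Therefore $(\ell_i,w_i)=\pm(e_i,e_i)+O(r^{-4})$.

Let $\xi_i$ be the sign of $x_i-x_i^{-1}$. Then $x_i-x_i^{-1}=\xi_i\sqrt{\tau_i^2-4}=\xi_ib+O(r^{-4})$. Summing in (13) and using $\|J\|_F\le r$ gives

$$\|V-bD_\xi\|_F=O(r^{-3}),\qquad \|[V,J]\|_F^2=8b^2\operatorname{cut}(\xi)+O(r^{-1}). \tag{15}$$

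*Lower bound on $g$.* The choice $U=T$ gives $g=0$, so every minimizer has $g\le0$. By (14), a minimizer satisfies

$$\|E\|_F\le2\eta\|[V,J]\|_F\le4\eta r(\|T\|_F+\|E\|_F).$$

Thus $\|E\|_F=O(r^{-19/2})$, and (15) applies. It yields $g\ge-\eta^2(8b^2\max_\xi\operatorname{cut}(\xi)+O(r^{-1}))$.

*Upper bound on $g$.* Given $\xi$, take $U=T+\eta b[D_\xi,J]$ and choose the signs $\xi$ in (13). Now $\|E\|_F=O(r^{-10})$, so (15) applies again. The first term of (14) equals $\eta^2\|[bD_\xi-V,J]\|_F^2=O(\eta^2r^{-4})$.

Combining the two bounds with (12) gives

$$2p^2K_*=c_0-s\eta^2\Bigl(8b^2\max_\xi\operatorname{cut}(\xi)+O(r^{-1})\Bigr). \tag{16}$$

### C.3 The spectral promise

At every minimizer, $U=tI+o(1)$ and $V=bD_\xi+o(1)$ in operator norm. Since $X=(U+V)/2$ and $Y=(U-V)/2$, both displacement matrices in (12) have operator norm at most $(t+b)/2+o(1)=x_0+o(1)$. Also $mp^2\|V\|_F^2=o(1)$. Hence $2p^2\kappa\le2x_0^2+o(1)$, whereas $2p^2\theta=\sigma^2/2>2$. For large $r$, this gives $\kappa<(1+\varepsilon)\theta$.

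### C.4 Passing to the law of the product

Let $\rho^2=\min_R\mathcal D(R)$, so that $\rho^2\le\mathcal D(I)=O(r)$. Evaluating (12) at a minimizer of $\mathcal D$ gives

$$2p^2K_*\le\rho^2+O(mrp^2). \tag{17}$$

Put $B_1=\iota^\top B$ and $A_1=A\iota$. The event $\mathcal E=\{\|B_1A_1-I\|_F\le3\sqrt p\}$ depends only on $BA$. It holds whenever $(B_1,A_1)$ is within distance $\sqrt p$ of $(I,I)$. Markov's inequality therefore gives $Q(\mathcal E)\ge1-2r^2p$.

On $\mathcal E$, the squared distance from $(B_1,A_1)$ to its prior mean is at least $\rho^2-O(r\sqrt p)$. To see this, suppose the distance is below $\rho$. Then $\|A_1\|_F=O(\sqrt r)$. Replacing $A_1$ by $A_1(B_1A_1)^{-1}=B_1^{-1}$ moves the pair by $O(\sqrt{rp})$. The new pair is at distance at least $\rho$ from the prior mean, by the definition of $\rho$.

Under $P_0$, this squared distance has the law of $p^2\chi^2_{2r^2}$. Since $\mathbb E\exp((1-p)\chi^2_{2r^2}/2)=p^{-r^2}$, Markov's inequality gives

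$$-2p^2\log P_0(\mathcal E)\ge(1-p)\bigl(\rho^2-O(r\sqrt p)\bigr)-2p^2r^2\log(1/p).$$

Data processing gives $K_{\rm prod}\ge-Q(\mathcal E)\log P_0(\mathcal E)-\log2$. Therefore

$$2p^2K_{\rm prod}\ge\rho^2-O(r^3\sqrt p). \tag{18}$$

Each of $r^3\sqrt p$, $mrp^2$, and $r^kp^2$ is $O(\eta^2/r)$. By (16)–(18), every $\widehat K\in[K_{\rm prod}-r^k,K_*+r^k]$ satisfies

$$\frac{c_0-2p^2\widehat K}{8s\eta^2b^2}=\max_\xi\operatorname{cut}(\xi)+O(r^{-1}).$$

For large $r$, rounding the left side to the nearest integer gives the size of a maximum cut. $\square$
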